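# Minimax estimation of a longitudinal mean curve: when three visits per subject give the root-n rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much within-subject correlation can help in estimating a mean curve from $n$ subjects, each observed at $T$ independent random times with a density bounded above and below. The individual curves have mean-square smoothness $\alpha$, the mean has smoothness $r\ge\alpha$ with $r>1/2$, and the measurement error has standard deviation at most $\sigma\le1$. We obtain the minimax integrated squared error up to constants, uniformly in $n$, $T$ and $\sigma$. For fixed $\sigma>0$ it is the known rate $n^{-1}+(nT)^{-2r/(2r+1)}$, but for small $\sigma$ it can be polynomially smaller. If $\sigma=0$ and $\alpha>3/2$, then one, two and three visits per subject give the rates $n^{-2r/(2r+1)}$, $\log n/n$ and $1/n$. Model averaging with weights chosen on left-out subjects adapts to $r$, $\alpha$ and $\sigma$, given an upper bound on $r$, at an additive cost of order $(\log n)^3/n$.

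*JEL classification:* C14, C23, C52

*Keywords:* Leave-subject-out cross-validation; Longitudinal data; Minimax rate; Model averaging; Within-subject correlation

## 1. Introduction

Frequentist model averaging is usually justified by showing that it is asymptotically as good as the best combination of its candidates (Hansen, 2007; Hansen and Racine, 2012). Gao et al. (2016) proved such a theorem for longitudinal data. Their candidates are spline estimators with working covariance matrices, and their weights minimize the leave-subject-out cross-validation criterion of Rice and Silverman (1991). A theorem of this kind leaves open how good the candidates are. Working covariances are used in order to exploit within-subject correlation, so the underlying question is how much that correlation is worth.

The established answer is a constant factor. Lin and Carroll (2000) found that conventional kernel estimators do best by ignoring the correlation. Welsh et al. (2002), Wang (2003), Chen et al. (2008) and Zhu et al. (2008) showed that other estimators can use it to reduce the variance, at an unchanged rate. For $n$ subjects with $T$ random visits each and a mean of smoothness $r$, Cai and Yuan (2011) obtained the minimax rate

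$$n^{-1}+(nT)^{-2r/(2r+1)}. \tag{1}$$

Root-$n$ estimation then requires of order $n^{1/(2r)}$ visits per subject. This is the basis of the distinction between sparse and dense designs (Zhang and Wang, 2016). Recent minimax results for such designs include Gupta and Sriperumbudur (2026) and Patilea and Saidi (2026).

This theory is built for within-subject covariance matrices that stay away from singularity. The lower bound behind the second term of (1) uses measurement error of fixed positive variance. Gao et al. (2016, Condition 7) require the working covariances to have bounded condition numbers, and Xu and Huang (2012) advise against nearly singular ones. However, when a continuous trajectory is measured accurately at two nearby times, the true covariance matrix is nearly singular.

The current paper shows that such subjects, although rare, can change the rate. We assume independent visit times with a density bounded above and below, curves of mean-square smoothness $\alpha\le r$, and $r>1/2$. Theorem 2.1 gives the minimax risk, up to constants, for every $n$, $T$ and measurement error level $\sigma\in[0,1]$. It has the following consequences for fixed $T$.

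- If $\sigma=0$ and $\alpha>3/2$, three visits give the rate $1/n$, the same as observing the whole curves. Two visits give exactly $\log n/n$, however smooth the curves are.
- If $\sigma=0$ and $\alpha=1/2$, as for continuous-time AR(1) errors, any $T\ge2$ gives $(n\log n)^{-2r/(2r+1)}$.
- If $\alpha>3/2$ and $T\ge3$, measurement error adds at most a term of order $(\sigma/n)^{2r/(2r+1)}$.

Linear smoothers under working independence do not achieve these gains, and neither do regression splines with well-conditioned working covariances. To our knowledge, no rate faster than (1) was previously known for a bounded number of independent random visits.

Our estimator combines several existing ideas. Wang (2003) adjusts each response by the other responses of the same subject and weights it by its conditional precision. Leluc et al. (2025) and Patilea and Wang (2024) use neighbouring points as control variates for integrals, with the number of points on one function tending to infinity. Multilevel Monte Carlo methods attain root-$n$ rates for parametric integrals when the evaluation points can be chosen (Heinrich and Sindambiwe, 1999), and random levels make such methods unbiased (Rhee and Glynn, 2015). Here the times cannot be chosen and there may be only two or three per curve, so the fine levels have to come from visits that happen to be close. We find the right weights for these visits and prove that no estimator has a better rate.

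Section 2 presents the estimator and its minimax optimality. Section 3 chooses the tuning parameters by model averaging. Section 4 treats unbiased reconstruction of individual curves, and Section 5 concludes. All proofs are in the Appendix.

## 2. Minimax estimation for longitudinal data models

### 2.1. Model framework

For $i=1,\ldots,n$ and $l=1,\ldots,T$, we observe $t_{il}\in[0,1]$ and

$$y_{il}=X_i(t_{il})+e_{il},\qquad \mu(t)=EX_i(t). \tag{2}$$

Here $X_i$ is the curve of subject $i$, and $e_{il}$ is a measurement error. The visits of a subject are indexed in random order. Model (2) is the model of Gao et al. (2016) with one nonparametric function of time and no linear part. Its errors $X_i(t_{il})-\mu(t_{il})+e_{il}$ are correlated within subjects. The loss is $\|\widehat\mu-\mu\|^2$, where $\|\cdot\|$ is the norm of $L^2[0,1]$.

For a function $f$ from $[0,1]$ to a Hilbert space with norm $|\cdot|$, put $q=\lceil\alpha\rceil-1$ and

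$$\|f\|_{(\alpha)}=\max_{a\le q}\sup_t|f^{(a)}(t)|+\sup_{s\ne t}\frac{|f^{(q)}(s)-f^{(q)}(t)|}{|s-t|^{\alpha-q}}.$$

For real $f$ this is the Hölder norm. For a random curve, the *mean-square* norm is obtained by taking $|\xi|=(E\xi^2)^{1/2}$.

### 2.2. Estimation method

We use an orthonormal wavelet basis of $L^2[0,1]$ of Cohen et al. (1993). It consists of finitely many scaling functions $\phi_k$ and of wavelets $\psi_{jk}$, $j\ge j_0$, $k=1,\ldots,2^j$. It can be chosen with the following properties.

- Each $\psi_{jk}$ is supported on an interval $I_{jk}$ of length of order $2^{-j}$, and these intervals have bounded overlap for each $j$.
- Each $\psi_{jk}$ is orthogonal to polynomials of degree at most $\lceil r\rceil$.
- At each level, at least half of the wavelets are *interior*. They are normalized dilates and translates of one compactly supported function with $\lceil r\rceil+1$ continuous derivatives.

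Write $\beta_{jk}=\int\mu\psi_{jk}$. If $\|\mu\|_{(r)}\le1$, then $\sum_k\beta_{jk}^2\le C2^{-2jr}$.

Subtracting a low-degree polynomial from a curve does not change its wavelet coefficients. We may therefore subtract from each response its polynomial prediction from other visits of the same subject, and then favour the subjects for which this prediction is accurate.

Let $m=\min(T-1,\lceil\alpha\rceil)$. For a nonnegative vector $\mathbf u$ with ordered coordinates $u_{(1)}\le\cdots\le u_{(m)}$, define

$$\rho(\mathbf u)=\prod_{l=1}^m u_{(l)}^{\min(1,\,\alpha-l+1)}.$$

This bounds the error of interpolating an $\alpha$-smooth function from points at distances $u_1,\ldots,u_m$. It is nondecreasing in each coordinate and homogeneous of degree $\min(\alpha,m)$. With $h_j=\min(1,T2^{-j})$, put

$$\omega_j(\mathbf u)=\frac1{\sigma^2+T^{-2\alpha}\rho(h_j+\mathbf u)^2},\qquad \frac1{v_j}=\int_{[0,1]^m}\omega_j(\mathbf u)\,d\mathbf u, \tag{3}$$

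where $h_j$ is added to every coordinate. When $T=1$, we have $\rho=1$ and $v_j=\sigma^2+1$. The number $v_j$ is a harmonic mean of squared prediction errors. It acts as the variance of one observation at resolution $2^{-j}$.

The estimator is computed in three steps.

*Step 1.* Divide the visits of each subject, by index, into groups $0,1,\ldots,m$ of size $T_1=\lfloor T/(m+1)\rfloor$. Call the visits $l\le T_1$, which form group 0, the targets. Pool the $M=nT_1$ target times. Let $D_{il}$ be the cell of points in $[0,1]$ whose nearest target time is $t_{il}$. Integrating over these cells, as in Gasser and Müller (1979), avoids estimating the design density.

*Step 2.* For each $(j,k)$, fix $x_0\in I_{jk}$ and put $b=\max(2^{-j},1/T)$. Fix an interval in $[0,1]$ of length $b/2$ with endpoint $x_0$. For $l=1,\ldots,m$, the anchor $s_{il}$ is the time of the lowest-indexed visit in group $l$ that falls in this interval. Put $u_{il}=2|s_{il}-x_0|/b$, and define the set of separated configurations

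$$G_j=\Big\{\mathbf u\in[0,1]^m:\ |u_l-u_{l'}|\ge\frac{h_j+\max(u_l,u_{l'})}{4m^2}\ \text{ for all } l\ne l'\Big\}.$$

Set $W_i=\omega_j(\mathbf u_i)$ if all $m$ anchors exist and $\mathbf u_i\in G_j$, and $W_i=0$ otherwise. Let $\widehat P_i$ be the polynomial of degree less than $m$ that interpolates the responses at the anchors, with $\widehat P_i=0$ when $m=0$.

*Step 3.* With $\pi_i=W_i/\sum_{i'}W_{i'}$, let

$$\widehat\beta_{jk}=n\sum_{i:W_i>0}\pi_i\sum_{l\le T_1}\{y_{il}-\widehat P_i(t_{il})\}\int_{D_{il}}\psi_{jk}. \tag{4}$$

An empty sum is zero. Estimate the coefficient of $\phi_k$ by the same formula with $\pi_i=1/n$ and $\widehat P_i=0$. The estimator $\widehat\mu$ is the resulting series, using the levels $j_0\le j<J$. We take

$$J=\min(J^*,\lfloor\log_2n\rfloor),\qquad J^*=\min\{j\ge0:\ 2^{j(2r+1)}v_j>nT\}.$$

### 2.3. Minimax optimality

We use the following conditions.

**Condition 1.** The times $t_{il}$ are i.i.d. with a density $p$ satisfying $p_0\le p\le p_1$, where $0<p_0\le1\le p_1<\infty$.

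**Condition 2.** The curves $X_i$ are i.i.d. and jointly measurable. The errors $e_{il}$ are independent, with mean zero and variance at most $\sigma^2$. The times, curves and errors are mutually independent.

**Condition 3.** $\|X_i\|_{(\alpha)}\le1$ in mean square and $\|\mu\|_{(r)}\le1$, where $0<\alpha\le r$ and $r>1/2$.

Condition 1 is the usual independent design. It allows two visits to be arbitrarily close, which is essential here. Condition 2 needs only second moments. In Condition 3, the restriction $r\ge\alpha$ is natural because the mean inherits the smoothness of the curves. Other fixed radii change only the constants.

Define

$$R_n=\frac1n+\sum_{j\ge0}\min\Big\{2^{-2jr},\ \frac{2^jv_j}{nT}\Big\}. \tag{5}$$

**Theorem 2.1.** *There are positive constants $c$ and $C$, depending only on $r,\alpha,p_0,p_1$ and the basis, such that for all $n\ge2$, $T\ge1$ and $\sigma\in[0,1]$,*

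$$cR_n\le\inf_{\widetilde\mu}\sup E\|\widetilde\mu-\mu\|^2\le\sup E\|\widehat\mu-\mu\|^2\le CR_n.$$

*The infimum is over all estimators, and the suprema are over all distributions satisfying Conditions 1–3. The lower bound holds for each known $p$, and already in a Gaussian submodel with known covariance.*

**Proof.** See Appendix.

If $\sigma$ is bounded away from zero, or if $T=1$, then $v_j\asymp1$ and (5) reduces to (1). Without measurement error there are six regimes.

**Corollary 2.1.** *Let $\sigma=0$, $T\ge2$ and $n\ge3$. Under Conditions 1–3, the minimax risk has the order shown below. If $T=2$, the fourth risk formula applies to every $\alpha\ge1$. The last column gives the order of the number of visits needed for a risk $O(1/n)$.*

| Smoothness | Minimax risk | Visits needed |
|---|---|---|
| $\alpha<1/2$ | $n^{-1}+(nT^{1+2\alpha})^{-2r/(2r+1)}$ | $n^{1/\{2r(1+2\alpha)\}}$ |
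| $\alpha=1/2$ | $n^{-1}+(nT^2\log n)^{-2r/(2r+1)}$ | $n^{1/(4r)}(\log n)^{-1/2}$ |
| $1/2<\alpha<1$ | $n^{-1}+(nT^2)^{-r/(r+1-\alpha)}$ | $n^{(1-\alpha)/(2r)}$ |
| $1\le\alpha<3/2$ | $n^{-1}(1+T^{-2\alpha}\log n)$ | $(\log n)^{1/(2\alpha)}$ |
| $\alpha=3/2$, $T\ge3$ | $n^{-1}(1+T^{-3}\log\log n)$ | $(\log\log n)^{1/3}$ |
| $\alpha>3/2$, $T\ge3$ | $n^{-1}$ | exactly 3 |

The threshold $3/2$ has a simple explanation. Two anchors fall within distance $\delta$ of a wavelet of width $\delta$ with probability about $\delta^2$. For $\alpha\le2$, the squared prediction error is then about $\delta^{2\alpha}$. Each coefficient is therefore estimated with variance $\delta^{2\alpha-2}/n$, and the $1/\delta$ coefficients of that level contribute $\delta^{2\alpha-3}/n$. These terms are summable over dyadic $\delta$ exactly when $\alpha>3/2$.

The next result describes the passage from these rates to (1) as the measurement error grows.

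**Corollary 2.2.** *Let $T$ be fixed. Under Conditions 1–3, the following statements hold uniformly in $\sigma\in[0,1]$.*

*(a) If $T=2$ and $\alpha\ge1$, the minimax risk is of order $\log n/n+(\sigma/n)^{2r/(2r+1)}$.*

*(b) If $T\ge3$ and $3/2<\alpha<2$, it is of order $1/n+(\sigma/n)^{2r/(2r+1)}$. For $\alpha\ge2$, it is at most of this order.*

Thus the variance in the nonparametric term is $\sigma$, the geometric mean of the measurement variance and the between-subject variance. Under working independence it is their sum. The usual estimators keep the slow rate even when $\sigma=0$.

**Proposition 2.1.** *Let $T$ be fixed and $\sigma=0$. For large $n$, the maximum risk under Conditions 1–3 is at least $cn^{-2r/(2r+1)}$ for*

*(a) every estimator that is linear in the responses, with coefficients that depend on the pooled times but not on the subject labels;*

*(b) every weighted least squares regression spline of fixed order, with a nonrandom number $K\le n/\log^2n$ of equally spaced knots, whose working covariance matrix $\mathbf V=\mathrm{diag}(\mathbf V_1,\ldots,\mathbf V_n)$ depends only on the times and has bounded condition number.*

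The corollaries and the proposition are proved in the Appendix.

## 3. Leave-subject-out model averaging for unknown smoothness

The estimator of Section 2.2 has the tuning parameters $\alpha$, $\sigma$ and $J$. Suppose that only an integer upper bound $\bar r\ge r$ is known, and use the basis for $\bar r$. We may assume $T\le n$, since $n$ visits already give the rate $1/n$. Consider all triples $(\alpha',\sigma',J')$ such that

- $\alpha'\in(0,\bar r]$ is a multiple of $1/\lceil\log n\rceil$;
- $\sigma'$ is zero or a power of 2 in $[n^{-\bar r},1]$;
- $J'$ is an integer in $[0,\log_2n]$.

There are $S=O(\log^3n)$ triples. Compute the corresponding estimators $\widehat\mu^{(1)},\ldots,\widehat\mu^{(S)}$ from the first $\lceil n/2\rceil$ subjects. For $\mathbf w$ in the unit simplex $\mathcal H$, put $\widehat\mu(\mathbf w)=\sum_sw_s\widehat\mu^{(s)}$ and $L_n(\mathbf w)=\|\widehat\mu(\mathbf w)-\mu\|^2$.

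Let $\widetilde Y(x)$ be the response at the visit nearest to $x$ among all visits of the left-out subjects. The weights are

$$\widehat{\mathbf w}=\arg\min_{\mathbf w\in\mathcal H}\|\widetilde Y-\widehat\mu(\mathbf w)\|^2. \tag{6}$$

As in Gao et al. (2016), this is a quadratic program, and no subject is split between fitting and validation. Unlike their criterion, (6) leaves out half of the subjects at once. This permits a standard aggregation argument (Nemirovski, 2000), which needs no bound on condition numbers.

**Theorem 3.1.** *Under Conditions 1–3, with $r\le\bar r$, $\sigma\le1$, $n\ge4$ and $T\le n$,*

$$E\Big\{L_n(\widehat{\mathbf w})^{1/2}-\inf_{\mathbf w\in\mathcal H}L_n(\mathbf w)^{1/2}\Big\}^2\le\frac{CS}n,\qquad EL_n(\widehat{\mathbf w})\le C\Big(R_n+\frac{\log^3n}n\Big).$$

**Proof.** See Appendix.

The averaging estimator is therefore minimax rate optimal whenever $R_n$ is at least of order $(\log n)^3/n$. The theorem does not resolve the logarithmic differences among the last three rows of Corollary 2.1.

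## 4. Unbiased reconstruction of individual curves

When the design density is known, the root-$n$ rate takes a stronger form: three visits give an unbiased estimate of the whole curve with finite variance.

**Theorem 4.1.** *Let $t_1,t_2,t_3$ be independent with a known density $p$ as in Condition 1.*

*(a) If $\alpha>3/2$, there is an $L^2[0,1]$-valued statistic $\Gamma$ of the three pairs $(t_l,f(t_l))$ such that, for every real $f$ with $\|f\|_{(\alpha)}<\infty$,*

$$E\Gamma=f,\qquad E\|\Gamma\|^2\le C\|f\|_{(\alpha)}^2. \tag{7}$$

*(b) For no $\alpha$ does a statistic of two pairs satisfy (7).*

**Proof.** See Appendix.

Suppose that Conditions 1 and 2 hold with known $p$ and $\sigma=0$, and that the sample paths satisfy $E\|X_i\|_{(\alpha)}^2<\infty$ for some $\alpha>3/2$. Then the reconstructions $\Gamma_i$ are i.i.d. with mean $\mu$ and finite second moment. By the Hilbert space central limit theorem, $\sqrt n(\bar\Gamma-\mu)$ converges to a centred Gaussian element of $L^2[0,1]$. There is no bias and no smoothing parameter.

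With six visits, each subject yields two reconstructions $\Gamma_i$ and $\Gamma_i'$ that are independent given $X_i$. If $E\|X_i\|_{(\alpha)}^4<\infty$, then $\Gamma_i\otimes\Gamma_i'$ has mean $E(X_i\otimes X_i)$ and finite second moment. Hence $n^{-1}\sum_i\Gamma_i\otimes\Gamma_i'-\bar\Gamma\otimes\bar\Gamma$ estimates the covariance function with $L^2$ error $O_p(n^{-1/2})$. After symmetrization, eigenfunctions with simple positive eigenvalues inherit this rate (Bosq, 2000). With fixed measurement error and a bounded number of visits, their optimal rate is nonparametric (Hall et al., 2006).

## 5. Conclusion

This paper gives the minimax rate for a longitudinal mean curve under independent random visit times, as a function of the number of visits, the smoothness and the measurement error. For curves of smoothness above $3/2$, the slow rate associated with sparse designs is due to measurement error once each subject has three visits. The improvement comes from subjects whose covariance matrices are nearly singular.

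The results rely on visits that can fall close together, and do not apply to a fixed schedule. It remains open whether the additive term in Theorem 3.1 can be removed, and whether leaving out one subject at a time gives the same guarantee. Models with additional covariates and finite-sample performance also remain to be studied.

## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n,T,\sigma,j,k$, except that they may depend on $T$ when it is fixed. For a sample of times, $\tau(x)$ is the time nearest to $x$, and $D(x)$ is the length of the cell containing $x$.

**Lemma 1.** *Let $f$ be Hilbert-valued with $\|f\|_{(\alpha)}\le1$. Let $P$ be the polynomial of degree less than $m\le\lceil\alpha\rceil$ that interpolates $f$ at distinct points $s_1,\ldots,s_m$. Then, on $[0,1]$,*

$$|f(t)-P(t)|\le C\rho(|t-s_1|,\ldots,|t-s_m|),\qquad |P'(t)|\le C.$$

**Proof.** The case $m=0$ is immediate. Otherwise, order the points by their distance from $t$. In terms of divided differences,

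$$f(t)-P(t)=\{f[s_1,\ldots,s_{m-1},t]-f[s_1,\ldots,s_m]\}\prod_{l<m}(t-s_l).$$

The Hermite–Genocchi formula writes a divided difference of order $m-1$ as an integral of $f^{(m-1)}$ over convex combinations of its nodes. So the term in braces has norm at most $C|t-s_m|^{\min(1,\alpha-m+1)}$. The same formula bounds all Newton coefficients of $P$, which gives the second claim. ∎

**Lemma 2.** *(a) For $M$ independent times satisfying Condition 1 and any $a>0$, $ED(x)^a\le C_aM^{-a}$ uniformly in $x$.*

*(b) $\int_{G_j}\omega_j\ge c/v_j$.*

*(c) $v_j\le C$, and $2^{j(2r+1)}v_j$ at least doubles when $j$ increases by one.*

**Proof.** (a) If $D(x)>2s$, then $[x-s,x]$ or $[x,x+s]$ lies in the cell and contains at most one sample point. This has probability at most $4\exp(-Mp_0s/2)$. Now integrate over $s$.

(b) We may assume $m\ge2$. Partition $[0,1]$ into intervals on each of which $h_j+u$ increases by a factor between 2 and 4. The length of each interval is at least half the maximum of $h_j+u$ on it. On a product of such intervals, $\omega_j$ is constant up to a bounded factor.

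For a pair $l\ne l'$, integrate first over the coordinate whose interval lies further to the right. This shows that the separation requirement for the pair fails on at most a fraction $1/m^2$ of the box. So $G_j$ contains at least half of every box.

(c) The first claim follows from $\rho(h_j+\mathbf u)\le2^\alpha$. Since $h_{j+1}+\mathbf u\ge(h_j+\mathbf u)/2$, we have $v_{j+1}\ge2^{-2\alpha}v_j$. The second claim follows from $r\ge\alpha$. ∎

**Lemma 3.** *Assume Conditions 1–3. Let $j_0\le j<J$ and $\delta=2^{-j}$. Then*

$$E(\widehat\beta_{jk}-\beta_{jk})^2\le C\Big\{\frac{v_j}{nT}+\frac{\delta^{2\alpha+1}}n+\delta n^{-2\min(r,1)}\Big\}.$$

*This remains true if $\omega_j$ in Step 2 is replaced by a function that is within constant factors of it.*

**Proof.** Write $\psi$, $\beta$, $\widehat\beta$ and $h$ without subscripts. Note that $h=\delta/b$, $\delta\ge1/n$ and $M\asymp nT$. We first condition on all times outside group 0, and suppose that $\sum_iW_i>0$. Only subjects with $W_i>0$ are considered.

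Put $\rho_i=\rho(h+\mathbf u_i)$ and $H(x)=1+D(x)/\delta$. By Lemma 2(a),

$$E\{D(x)^aH(x)^{2m}\}\le CM^{-a},\qquad a=0,1,2. \tag{A.1}$$

Write $\widehat P_i=P_i+\sum_le_{il}^*\ell_{il}$. Here $P_i$ interpolates $X_i$, the $e_{il}^*$ are the errors at the anchors, and the $\ell_{il}$ are the Lagrange polynomials. For $x\in I_{jk}$ and $t$ between $x$ and $\tau(x)$,

$$|t-s_{il}|\le CH(x)\,b(h+u_{il}),\qquad |s_{il'}-s_{il}|\ge cb(h+u_{il})\ge c\delta\quad(l'\ne l).$$

These inequalities and Lemma 1 give, conditionally on the times,

$$|\ell_{il}(t)|+\delta|\ell_{il}'(t)|\le CH(x)^m,\qquad E\{X_i(t)-P_i(t)\}^2\le CH(x)^{2m}b^{2\alpha}\rho_i^2. \tag{A.2}$$

If $m<\alpha$, we have used that $T=m+1$ is bounded, so that $b^m\le Cb^\alpha$.

We split the mean squared error into three parts.

*Assignment of the target times.* Condition further on the curves, the measurement errors and the unordered set of target times. The assignment of these times to the $M$ positions $(i,l)$ is a uniform random permutation $\varpi$. For any array $(z_{aa'})$,

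$$\mathrm{Var}\Big(\sum_az_{a\varpi(a)}\Big)\le\frac1{M-1}\sum_{a,a'}z_{aa'}^2$$

(Hoeffding, 1951). Apply this to (4), and use $(\int_D\psi)^2\le|D|\int_D\psi^2$ for each cell $D$. By (A.1) and (A.2), the expected conditional variance is at most

$$\frac{Cn^2T_1}{M-1}\sum_i\pi_i^2(\sigma^2+b^{2\alpha}\rho_i^2)\,E\!\int\psi^2DH^{2m}\le\frac CT\sum_i\pi_i^2(\sigma^2+b^{2\alpha}\rho_i^2). \tag{A.3}$$

*Variation of the curves and errors.* Since $\int\psi=0$, the mean of (4) over the permutation is $\sum_i\pi_iB_i$, where

$$B_i=\int(X_i-\widehat P_i)(\tau(x))\,\psi(x)\,dx.$$

Given the set of target times, the $B_i$ are independent. As $\int\ell_{il}\psi=0$,

$$B_i=\int(X_i-P_i)(\tau(x))\psi(x)\,dx-\sum_le_{il}^*\int\{\ell_{il}(\tau(x))-\ell_{il}(x)\}\psi(x)\,dx.$$

The Cauchy–Schwarz inequality on $I_{jk}$, with (A.1) and (A.2), yields

$$EB_i^2\le C\delta b^{2\alpha}\rho_i^2+\frac{C\sigma^2}{M^2\delta}\le C\delta b^{2\alpha}\rho_i^2+\frac{C\sigma^2}T. \tag{A.4}$$

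This part contributes at most $\sum_i\pi_i^2EB_i^2$.

*Bias.* Let $f_i$ be $\mu$ minus its interpolating polynomial at the anchors of subject $i$. Then $\int f_i\psi=\beta$. Given the set of target times, the bias is therefore

$$\sum_i\pi_i\int\{f_i(\tau(x))-f_i(x)\}\psi(x)\,dx.$$

By Lemma 1, the term in braces is at most $CD(x)^{\min(r,1)}$ in absolute value. So the expected squared bias is at most $C\delta n^{-2\min(r,1)}$.

Since $b=\max(\delta,1/T)$, the three parts sum to at most

$$C\sum_i\pi_i^2\Big(\frac{\sigma^2}T+b^{2\alpha+1}\rho_i^2\Big)+C\delta n^{-2\min(r,1)}. \tag{A.5}$$

If $h<1$, then $b=1/T$ and the bracket is at most $C/(TW_i)$. If $h=1$, then $b=\delta$ and the bracket is at most $C/(TW_i)+C\delta^{2\alpha+1}$. Hence the first term of (A.5) is at most

$$\frac C{T\sum_iW_i}+C\,1\{h=1\}\,\delta^{2\alpha+1}\frac{\max_iW_i}{\sum_iW_i}. \tag{A.6}$$

It remains to average over the anchors. The anchor interval has some probability $\theta\asymp b$. An anchor has the sub-probability density $p(s)\{1-(1-\theta)^{T_1}\}/\theta$ on that interval. Since $T_1b\ge c$, the sub-probability density of $\mathbf u_i$ is at least $c$ on $[0,1]^m$. By Lemma 2(b), $EW_i\ge c/v_j$. Also $W_i\le C\omega_j(\mathbf 0)$. Chernoff's inequality gives

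$$\Pr\Big(\sum_iW_i<\frac{cn}{v_j}\Big)\le\exp(-cN_j),\qquad N_j=\frac n{v_j\,\omega_j(\mathbf 0)}.$$

Integrating (3) over $[0,h]^m$ shows that $N_j\ge cnh^m$. If $h<1$, then $1/\omega_j(\mathbf 0)\ge\delta^{2\alpha}$, and $j<J^*$ gives $n/v_j\ge\delta^{-2r-1}/T$. In that case we also have $N_j\ge\delta^{2\alpha-2r}/h\ge1/h$. Thus $N_j\ge cn^{1/(m+1)}$ always, and $N_j\ge cn$ when $h=1$.

Outside the exceptional event, (A.6) is at most $Cv_j/(nT)+C\delta^{2\alpha+1}/n$. On that event the conditional mean squared error is at most $C$, by (A.5) or because $\widehat\beta=0$. The probability of the event is at most $Cn^{-3}$, which is absorbed in the last term of the claimed bound. ∎

For the lower bound, we use a Gaussian submodel. Let $\nu=\alpha$ if $\alpha$ is not an integer, and $\nu=\alpha+1/4$ otherwise. Let $U_i$ be independent centred stationary Gaussian processes on $\mathbb R$ with spectral density $(1+\lambda^2)^{-\nu-1/2}$. With independent standard normal $\zeta_i$, set

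$$X_i(t)=\mu(t)+c_0\{\zeta_i+T^{-\alpha}U_i(Tt)\},\qquad e_{il}\sim N(0,\sigma^2). \tag{A.7}$$

For $q=\lceil\alpha\rceil-1$ and all real $s,t$,

$$E\{U_i^{(q)}(s)-U_i^{(q)}(t)\}^2\le\int\frac{\lambda^{2q}\min\{\lambda^2(s-t)^2,4\}}{(1+\lambda^2)^{\nu+1/2}}\,d\lambda\le C|s-t|^{2(\alpha-q)}.$$

So Condition 3 holds for every $T$, provided that $c_0$ and $\|\mu\|_{(r)}$ are small enough. Let $\boldsymbol\Sigma$ be the covariance matrix of one subject's responses given its times $t_1,\ldots,t_T$. It is almost surely nonsingular.

**Lemma 4.** *In model (A.7), let $\psi_{jk}$ be interior with $2^j\ge T$, and put $\mathbf f=(\psi_{jk}(t_1),\ldots,\psi_{jk}(t_T))'$. Then $E(\mathbf f'\boldsymbol\Sigma^{-1}\mathbf f)\le CT/v_j$.*

**Proof.** Put $\delta=2^{-j}$ and $h=T\delta\le1$, and use the rescaled time $z=Tt$. Then $\psi_{jk}(t)=\delta^{-1/2}F(z)$. The function $F$ is supported on an interval $I$ of length $Ah$, for a constant $A\ge1$, and $|F^{(a)}|\le Ch^{-a}$.

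Let $\|\cdot\|_*$ be the norm of the Sobolev space $H^{\nu+1/2}(\mathbb R)$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big\{\sum_la_lg(z_l)\Big\}^2\le C\|g\|_*^2\,\mathrm{Var}\Big\{\sum_la_lU_i(z_l)\Big\}.$$

Consequently, for any $g$ that agrees with $F$ at all the rescaled visits,

$$\mathbf f'\boldsymbol\Sigma^{-1}\mathbf f\le C\delta^{-1}T^{2\alpha}\|g\|_*^2. \tag{A.8}$$

We also use a scaling bound. Suppose that $g$ is supported on an interval of length at most $CR$, where $R\le1$, and that $|g^{(a)}|\le BR^{-a}$ for $a\le\lceil\nu+1/2\rceil$. Then

$$\|g\|_*\le CBR^{-\nu}. \tag{A.9}$$

*Construction of $g$.* If no visit lies in $I$, then $\mathbf f=0$. Otherwise let $z_0$ be any visit in $I$. Let $z_1,z_2,\ldots$ be the other visits, ordered by their distance from $z_0$. Put $d_a=\min(|z_a-z_0|,1)$, with $d_a=1$ for $a\ge T$. Let $m'=\lceil\nu\rceil$, and define $\rho_\nu$ like $\rho$, with $(\nu,m')$ in place of $(\alpha,m)$. We claim that $g$ can be chosen with

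$$\|g\|_*\le C/\rho_\nu(h+d_1,\ldots,h+d_{m'}). \tag{A.10}$$

Put $R=d_{m'}$. If $R\le2Ah$, take $g=F$. Then (A.9) gives $\|g\|_*\le Ch^{-\nu}$, which implies (A.10).

If $R>2Ah$, let $z_0,\ldots,z_{a_1}$ be the visits at distance less than $R$ from $z_0$, so that $a_1<m'$. Let $P$ be the polynomial that interpolates $F$ at these points. Take

$$g(z)=P(z)\,\chi\{(z-z_0)/R\},$$

where $\chi$ is smooth, equals one on $[-1/2,1/2]$, and vanishes outside $(-1,1)$. At the visits in $I$, we have $g=P=F$. At every other visit $F=0$, and either $P$ or the cutoff vanishes. So $g$ agrees with $F$ at all visits.

The Newton coefficients of $P$ satisfy

$$|F[z_0,\ldots,z_l]|\le C\prod_{a=1}^l(h+d_a)^{-1},\qquad l\le a_1. \tag{A.11}$$

To see this, let $z_0,\ldots,z_{l_0}$ be those of $z_0,\ldots,z_l$ that are within $2Ah$ of $z_0$. Each remaining $z_a$ is at distance at least $d_a/2\ge h$ from $I$. The explicit formula for divided differences gives

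$$F[z_0,\ldots,z_l]=\widetilde F[z_0,\ldots,z_{l_0}],\qquad \widetilde F(z)=F(z)\prod_{l_0<a\le l}(z-z_a)^{-1},$$

where $\widetilde F=0$ outside $I$. The $l_0$th derivative of $\widetilde F$ is bounded by $Ch^{-l_0}\prod_{l_0<a\le l}d_a^{-1}$. This proves (A.11).

Each ratio $R/(h+d_a)$ with $a<m'$ is at least $1/2$. By (A.11) and the Newton form of $P$, the bound (A.9) therefore applies with $B=C\prod_{1\le a<m'}R/(h+d_a)$. Since $h+R\le2R$, this gives (A.10).

*Averaging over the times.* For $\mathbf u\in[0,1]^{m'}$, put

$$\varphi(\mathbf u)=\{\sigma^2+T^{-2\alpha}\rho_\nu(h+\mathbf u)^2\}^{-1}.$$

Besides (A.8), we have $\mathbf f'\boldsymbol\Sigma^{-1}\mathbf f\le\mathbf f'\mathbf f/\sigma^2$ when $\sigma>0$. Use (A.8) and (A.10) if $T^{-\alpha}\rho_\nu\ge\sigma$ for some choice of $z_0$, and use the second bound otherwise. In both cases,

$$\mathbf f'\boldsymbol\Sigma^{-1}\mathbf f\le\frac C\delta\sum_{l=1}^T1\{Tt_l\in I\}\,\varphi(\mathbf d^{(l)}), \tag{A.12}$$

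where $\mathbf d^{(l)}=(d_1,\ldots,d_{m'})$ is computed with $z_0=Tt_l$.

Given $t_l$, the other rescaled distances are independent, with densities at most $2p_1/T$. Let $m''=\min(m',T-1)$. Sum over the possible sets of visits that supply the coordinates $d_a<1$. Since $\varphi$ is symmetric and nonincreasing,

$$E\{\varphi(\mathbf d^{(l)})\mid t_l\}\le\sum_{a=0}^{m''}\binom{T-1}a\Big(\frac{2p_1}T\Big)^a\int_{[0,1]^a}\varphi(\mathbf u,1,\ldots,1)\,d\mathbf u\le C\int_{[0,1]^{m''}}\varphi(\mathbf u,1,\ldots,1)\,d\mathbf u.$$

If $m''=m$, the last integrand is at most $\omega_j(\mathbf u)$. Otherwise $\alpha=m$ is an integer and $m''=m+1$. The integrand is then at most $u_{(m+1)}^{-1/2}\,\omega_j(u_{(1)},\ldots,u_{(m)})$, whose integral is at most $2(m+1)/v_j$.

In both cases the conditional expectation is at most $C/v_j$. Since $\Pr(Tt_l\in I)\le C\delta$, the lemma follows from (A.12). ∎

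**Proof of Theorem 2.1.** *Upper bound.* For the scaling coefficients, use the three-part decomposition in the proof of Lemma 3 with $\pi_i=1/n$. The permutation variance is at most $C/M$. The mean over the permutation is an average of $n$ conditionally independent variables with bounded second moments. The squared bias is at most $Cn^{-2\min(r,1)}$. These coefficients therefore contribute $O(1/n)$.

Sum Lemma 3 over $k$ and over $j_0\le j<J$. Since $r>1/2$ and $J\le\log_2n$, the result is at most

$$\frac Cn+C\sum_{j<J^*}\frac{2^jv_j}{nT}.$$

The omitted levels contribute at most $C2^{-2Jr}\le C2^{-2J^*r}+C/n$. By the definition of $J^*$, each of these bounds is at most $CR_n$.

*Lower bound.* We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a parameter has the squared-cosine prior on $[-a,a]$, independently of the other parameters, and that its expected Fisher information is at most $\mathcal I$. Then its Bayes mean squared error is at least $1/(\mathcal I+\pi^2/a^2)$.

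First take $\mu$ constant in (A.7). The random intercept bounds the information per subject by $c_0^{-2}$. This gives the lower bound $c/n$.

Next put $a_j^2=\min\{2^{-j(2r+1)},v_j/(nT)\}$, so that the $j$th summand of (5) is $2^ja_j^2$. Let

$$\mathcal A=\{j:\ j_0\le j\le J^*,\ 2^j\ge T\}.$$

The summands beyond $J^*$ total at most a constant times the summand at $J^*$. Those with $j<j_0$ or $2^j<T$ total $O(1/n)$, because $v_j\le C$. Hence

$$R_n\le C\Big(\frac1n+\sum_{j\in\mathcal A}2^ja_j^2\Big). \tag{A.13}$$

For $j\in\mathcal A$, give the coefficients of the interior wavelets independent squared-cosine priors on $[-c_1a_j,c_1a_j]$. Set all other coefficients to zero. By Lemma 2(c),

$$\|\mu\|_{(r)}\le Cc_1\sum_{j\le J^*}2^{j(r+1/2)}a_j\le Cc_1.$$

So the prior is supported on the model when $c_1$ is small.

By Lemma 4, the information for $\beta_{jk}$ is at most $CnT/v_j\le C/a_j^2$. Its Bayes mean squared error is therefore at least $ca_j^2$. There are at least $2^{j-1}$ interior wavelets at level $j$, so Bessel's inequality gives a Bayes risk of at least $c\sum_{j\in\mathcal A}2^ja_j^2$. Together with the bound $c/n$ and (A.13), this completes the proof. ∎

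**Proof of Corollary 2.1.** The levels with $2^j<T$ contribute $O(1/n)$. For the other levels,

$$\frac{2^jv_j}{nT}=\frac{T^{-2\alpha}}{n\,h_j\Lambda(h_j)},\qquad \Lambda(h)=\int_{[0,1]^m}\rho(h+\mathbf u)^{-2}d\mathbf u. \tag{A.14}$$

If $m=1$, then $\Lambda(h)=\int_h^{1+h}x^{-2\min(\alpha,1)}dx$. If $m=2$ and $\alpha\le2$, then

$$\Lambda(h)=2\int_h^{1+h}(h^{-1}-y^{-1})\,y^{2-2\alpha}\,dy.$$

In the first five rows of the table, $\Lambda(h)$ is therefore of order

$$1,\qquad\log(e/h),\qquad h^{1-2\alpha},\qquad h^{-1},\qquad h^{-1}\log(e/h).$$

The fourth order also holds for $T=2$ and every $\alpha\ge1$. The corresponding orders of (A.14) are

$$\frac{2^j}{nT^{1+2\alpha}},\qquad\frac{2^j}{nT^2\log(e2^j/T)},\qquad\frac{2^{j(2-2\alpha)}}{nT^2},\qquad\frac1{nT^{2\alpha}},\qquad\frac1{nT^3\log(e2^j/T)}.$$

The first three grow geometrically, and balancing them with $2^{-2jr}$ gives the stated rates. In the second case, the logarithm at the balancing level is of order $\log n$ if $T\le n^{1/(4r)}$. For larger $T$, both $R_n$ and the stated expression are of order $1/n$.

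In the fourth and fifth cases, the number of levels between $\log_2T$ and $J^*$ is $O(\log(nT))$, and it is of order $\log n$ when $T\le\log n$. Summing a constant and a harmonic sequence gives the stated rates. For larger $T$, the sums are $O(1/n)$.

In the last row, restricting the integral to $u_1,u_2\le h$ gives $h\Lambda(h)\ge ch^{3-2\min(\alpha,2)}$. So (A.14) sums to $O(1/n)$. The last column follows by comparing each rate with $1/n$. ∎

**Proof of Corollary 2.2.** In case (a), (3) gives $v_j\asymp\sigma+2^{-j}$, and the claim follows from (5).

In case (b), let $3/2<\alpha<2$ and write $h=h_j$. Integrating (3) first over the smaller coordinate gives

$$1/v_j\le C\sigma^{-1}\int_0^2y^{1-\alpha}dy,$$

so that $v_j\ge c\sigma$. This proves the lower bound.

If $h\le\sigma$, restricting the integral to $u_1\le\sigma$ gives $v_j\le C\sigma$. These levels contribute at most $C(\sigma/n)^{2r/(2r+1)}$.

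If $h>\sigma$, restrict it to $u_1\le h$ and $u_2\le y$, where $y=\max\{h,(\sigma/h)^{1/(\alpha-1)}\}$. On this set $1/\omega_j\le Ch^2y^{2\alpha-2}$. Hence

$$v_j/h\le Cy^{2\alpha-3}\le Ch^{2\alpha-3}+C(\sigma/h)^{(2\alpha-3)/(\alpha-1)}.$$

The right side has a bounded sum over these levels, so they contribute $O(1/n)$. The statement for $\alpha\ge2$ follows from inclusion of the smoothness classes, up to their radii. ∎

**Proof of Proposition 2.1.** Take $X_i=\mu+\zeta_i/2$, with standard normal $\zeta_i$ and $\|\mu\|_{(r)}$ bounded by a small constant.

(a) Given the pooled times, their division into subjects is uniformly random. Let $a_1,\ldots,a_{nT}$ be the coefficients of the estimator at a point $x$. Its conditional variance there is

$$\frac14\Big\{\sum_la_l^2+\frac{T-1}{nT-1}\sum_{l\ne l'}a_la_{l'}\Big\}\ge\frac18\sum_la_l^2.$$

Its risk is thus at least one eighth of its risk under i.i.d. standard normal errors. The maximum of the latter is at least $cn^{-2r/(2r+1)}$ (Stone, 1982).

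(b) The estimator lies in a fixed space of dimension $O(K)$. Choose a level with $2^j\asymp K$ at which the number of interior wavelets is at least twice this dimension. Give them coefficients $\pm c2^{-j(r+1/2)}$ with random signs. The expected squared distance of this function from the space is at least $cK^{-2r}$. This also settles the case of bounded $K$.

Normalize the B-splines so that the norm of a spline is comparable to that of its coefficient vector. Let $\mathbf B_i$ be the design matrix of subject $i$, and scale $\mathbf V$ so that $\mathbf I\le\mathbf V^{-1}\le C\mathbf I$. With probability tending to one, the eigenvalues of $\sum_i\mathbf B_i'\mathbf B_i$ are of order $n$, by the matrix Chernoff inequality.

For $K$ above a constant, with probability tending to one, at least half of the subjects have no two visits in the support of a common B-spline. For these subjects $\mathbf B_i\mathbf B_i'\ge cK\mathbf I$. The integrated variance is then at least

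$$cn^{-2}\sum_i|\mathbf B_i'\mathbf V_i^{-1}\mathbf 1|^2\ge cK/n.$$

Finally, $\max(K^{-2r},K/n)\ge n^{-2r/(2r+1)}$. ∎

**Proof of Theorem 3.1.** Condition on the fitting sample. Let $\Pi$ be the orthogonal projection onto the span of the candidates. The function $\widehat\mu(\widehat{\mathbf w})$ is the projection of $\Pi\widetilde Y$ onto their convex hull, and the best average is the projection of $\Pi\mu$. Projection onto a convex set is nonexpansive, so

$$0\le L_n(\widehat{\mathbf w})^{1/2}-\inf_{\mathbf w}L_n(\mathbf w)^{1/2}\le\|\Pi(\widetilde Y-\mu)\|.$$

Write $\widetilde Y-\mu=(\mu\circ\tau-\mu)+\eta$, where $\tau$ and the cells now refer to the left-out visits. By Lemma 2(a) and $r>1/2$, the first term has expected squared norm $O(1/n)$.

Let $g$ have unit norm. The subjects are independent, and each response has conditional variance at most 2. Therefore

$$E\Big(\int\eta g\Big)^2\le2T\,E\sum_{i,l}\Big(\int_{D_{il}}g\Big)^2\le2T\int g(x)^2ED(x)\,dx\le\frac Cn.$$

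Summing over an orthonormal basis of the span proves the first inequality.

For the second, round $\alpha$ up and $\sigma$ down to the grid, obtaining $\alpha'$ and $\sigma'$. The integers are on the grid, so $m$ does not change. For $2^j\le n$, we have $1/n\le h_j\le1$. Since $T\le n$ and $\alpha'-\alpha\le1/\log n$, the quantity $T^{-\alpha}\rho(h_j+\mathbf u)$ changes by a bounded factor. It is also at least $n^{-\bar r}$, and either $\sigma\le2\sigma'$ or $\sigma\le2n^{-\bar r}$.

So the rounded weights are within constant factors of $\omega_j$. The level $J$ for the true parameters and $\lceil n/2\rceil$ subjects is on the grid. By Lemma 3 and the proof of Theorem 2.1, one candidate has risk at most $CR_{\lceil n/2\rceil}\le2CR_n$. The second inequality now follows from the first. ∎

**Proof of Theorem 4.1.** (a) Let $P$ be the line through $(t_2,f(t_2))$ and $(t_3,f(t_3))$. Give $\Gamma$ the scaling coefficients $\phi_k(t_1)f(t_1)/p(t_1)$ and the wavelet coefficients

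$$\gamma_{jk}=\frac{\psi_{jk}(t_1)}{p(t_1)}\{f(t_1)-P(t_1)\}\,\frac{1\{t_2,t_3\in I_{jk}\}}{(\int_{I_{jk}}p)^2}.$$

Almost surely, only finitely many of them are nonzero. Integrating first over $t_1$ and using $\int P\psi_{jk}=0$ gives $E\gamma_{jk}=\int f\psi_{jk}$. By Lemma 1,

$$\sum_kE\gamma_{jk}^2\le C\,2^{-j\{2\min(\alpha,2)-3\}}\|f\|_{(\alpha)}^2.$$

This is summable over $j$, which proves (7).

(b) Suppose that such a statistic exists. Consider Conditions 1–3 with $T=2$, $\sigma=0$ and both smoothness indices equal to $\lceil\alpha\rceil+2$. The curves have versions in the Sobolev space $H^{\lceil\alpha\rceil+1}[0,1]$ with bounded second moment. By the Sobolev embedding, their sample paths satisfy $E\|X_i\|_{(\alpha)}^2\le C$.

The average of the statistic over subjects would then estimate $\mu$ with risk $O(1/n)$, uniformly over the class. This contradicts the lower bound $c\log n/n$ of Theorem 2.1 and Corollary 2.1, which holds for known $p$. ∎
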